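\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp Chaining Bounds for Sub-Weibull Vectors:\\ Phase Transition in the Majorizing Measure Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
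Let $X$ be a centered random vector in $\RR^d$ with $\|\ip Xu\|_{\Psi_\alpha}\le\|u\|$ for all $u$, where $\|\cdot\|$ is a norm and $1\le\alpha<\infty$. Generic chaining bounds $\EE\sup_{t\in T}\ip Xt$ by Talagrand's functional $\gamma_\alpha(T)$. For $\alpha=2$ and the Euclidean norm, the majorizing measure theorem says that this bound is attained for every $T$. We study when it is attained in general, up to a dimension-free constant, by a vector that may depend on $T$. For the $\ell_q$ norm with $1<q\le2$ this happens exactly when $\alpha\ge q/(q-1)$, and for $2<q<\infty$ exactly when $\alpha>2$. The boundary case is a new majorizing measure theorem for subspaces of $L_q$, $1<q<2$. In an arbitrary infinite-dimensional Banach space the transition occurs at the conjugate of the supremum of its types, and at that exponent either behavior is possible. For every norm and every $\alpha\ge1$, the worst expected supremum has the order of a convexified form of $\gamma_\alpha$. As an application we answer in the negative a question of Talagrand on convex hulls in $2$-smooth spaces. In such a space the convex hull of $N$ unit vectors has $\gamma_2=O(\log N)$, and no smaller power of $\log N$ is valid in all of them. Under the conditions that make chaining sharp, we also determine the worst expected supremum when Orlicz bounds are combined with a variance bound.
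\end{abstract}

\section{Introduction}\label{sec:intro}

Many error bounds in high-dimensional statistics are bounds on a supremum $\sup_{t\in T}\ip Xt$. Every norm of a random vector or matrix has this form. The coordinates of $X$ are often dependent, and the usual assumption is that its one-dimensional marginals are sub-Gaussian or, more generally, sub-Weibull \citep{Ver18,KC22}. This paper determines how large the supremum can be under that assumption. Throughout, $1\le\alpha<\infty$, $1/\alpha+1/\beta=1$, and $\|\zeta\|_{\Psi_\alpha}=\inf\{c>0:\EE\exp(|\zeta/c|^\alpha)\le2\}$.

\begin{definition}[Sub-Weibull width]
Let $E=(\RR^d,\|\cdot\|)$ be a normed space. Let $\mathcal X_\alpha(E)$ be the class of centered random vectors $X$ in $\RR^d$ with $\|\ip Xu\|_{\Psi_\alpha}\le\|u\|$ for all $u$. For a nonempty bounded set $T\subset E$, put
$$W_\alpha(T):=\sup_{X\in\mathcal X_\alpha(E)}\EE\sup_{t\in T}\ip Xt .$$
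\end{definition}

Non-Euclidean norms arise already for independent coordinates. \citet[Corollary 2]{SL26} show that independent centered variables with $\|X_i\|_{\Psi_\alpha}\le1$ satisfy
\begin{equation}\label{eq:SL}
\Big\|\sum_i u_iX_i\Big\|_{\Psi_\alpha}\le C\|u\|_2\quad(1\le\alpha\le2),\qquad
\Big\|\sum_i u_iX_i\Big\|_{\Psi_\alpha}\le C\|u\|_\beta\quad(\alpha\ge2).
\end{equation}
They describe a phase transition at $\alpha=2$ for scalar sums, pass to vectors and matrices by nets, and name Banach spaces as a further direction. The most refined form of a net argument is generic chaining, which uses the following functionals.

\begin{definition}[Chaining functionals]
For a probability measure $\mu$ on $E$ let $H_\mu(t,\rho):=\log(1/\mu(B(t,\rho)))$, where $B(t,\rho)$ is the closed ball. For $r\ge1$, put
$$\gamma_{\alpha,r}(T):=\inf_\mu\sup_{t\in T}\Big(\int_0^\infty\big(\rho\,H_\mu(t,\rho)^{1/\alpha}\big)^r\frac{d\rho}\rho\Big)^{1/r},\qquad \gamma_\alpha:=\gamma_{\alpha,1}.$$
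\end{definition}

Requiring $\mu$ to live on the closure of $T$ changes these quantities by a factor of at most $2$, and $\gamma_\alpha$ is equivalent to its usual definition by partitions \citep{Tal01}. The classical chaining bound \citep[Chapter 11]{LT91} reads
\begin{equation}\label{eq:chain}
W_\alpha(T)\le C_\alpha\gamma_\alpha(T).
\end{equation}
For $\alpha=2$ and the Euclidean norm, the majorizing measure theorem of \citet{Tal87} reverses \eqref{eq:chain}, and the Gaussian vector is extremal for every $T$. This is why chaining is the final answer for sub-Gaussian vectors. It leads to the following question.
\begin{center}
\textit{For which tail exponents and which norms is \eqref{eq:chain} sharp for every set $T$?\\ When it is not sharp, what replaces it?}
\end{center}

We measure the loss in \eqref{eq:chain} by
$$\Delta_\alpha(E):=\sup_T\ \gamma_\alpha(T)/W_\alpha(T),$$
where $T$ ranges over bounded sets with at least two points. The next corollary shows what our results give for $\ell_q$ norms.

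\begin{corollary}[Phase diagram for $\ell_q$ norms]\label{cor:diagram}
Let $1<q<\infty$, $\alpha\ge1$, $d\ge2$ and $\alpha_*:=\max\{2,q/(q-1)\}$. With constants depending only on $\alpha$ and $q$,
\begin{align*}
\Delta_\alpha(\ell_q^d)&\asymp1&&\text{if }\alpha>\alpha_*,\text{ or if }\alpha=\alpha_*\text{ and }q\le2,\\
\Delta_\alpha(\ell_q^d)&\asymp d^{1/\alpha-1/\alpha_*}&&\text{if }\alpha<\alpha_*,\\
(\log d)^{1/2-1/q}\lesssim\Delta_\alpha(\ell_q^d)&\lesssim(\log d)^{1/2}&&\text{if }\alpha=2<q .
\end{align*}
\end{corollary}

For the Euclidean norm, the majorizing measure theorem therefore extends to every $\alpha>2$ and to no $\alpha<2$. The pair $(\Psi_\alpha,\ell_\beta)$ in \eqref{eq:SL} lies exactly on the boundary, and the theorem holds there. On the remaining part of the boundary it fails by a power of $\log d$.

The width $W_\alpha$ does not change when $T$ is replaced by its convex hull, so these results have a geometric meaning. In a Hilbert space, $\gamma_2(\conv T)\le C\gamma_2(T)$. \citet[Section 2.11]{Tal21} asks whether this holds in every $2$-smooth Banach space, or at least whether $\gamma_2(\conv T)\le C\sqrt{\log|T|}$ for finite subsets $T$ of its unit ball. We show that both statements fail in $\ell_q$ for every $2<q<\infty$. In contrast, $\gamma_\alpha(\conv T)\le C_\alpha\gamma_\alpha(T)$ does hold in $L_\beta$ for every $\alpha\ge2$.

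\subsection{Related works}

One line of work considers all processes $(X_t)$ with $\|X_s-X_t\|_{\Psi_\alpha}\le\|s-t\|$. For that class majorizing measures are necessary as well as sufficient \citep{Tal90,Bed10}. Such processes need not be linear in $t$, so they give no lower bound for random vectors. Corollary~\ref{cor:diagram} shows that linearity changes the answer.

A second line treats one linear process at a time. Independent coordinates are covered by \citet{Tal94a}, \citet{BL14}, \citet{LT15} and \citet{HWW26}. For $\alpha>2$ product laws do not attain $W_\alpha$ in $\ell_\beta^d$, since on the set $\{0,u\}$ they give at most $C\|u\|_2$ in place of $\|u\|_\beta$. The result closest to Theorem~\ref{thm:Lbeta} is that of \citet{Tal88}, following \citet{MP84}: for $T\subset L_\beta$, the expected supremum of the $\beta$-stable process is at least $c\gamma_\alpha(T)$. For $\beta<2$ that process has infinite variance. It is not sub-Weibull, and its supremum has no matching upper bound by $\gamma_\alpha$.

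A third line is information-theoretic. \citet{Liu25} and \citet{vH25} work with couplings in which the law of the index is fixed, an idea of Fernique. \citet{Zad26} proves the Gaussian theorem by comparing maximum likelihood with Bayes estimation; see also \citet{PZ26} and \citet{LZ26}. Lemma~\ref{lem:coupling} adapts this method. It is a fixed-law form of the lower bound for canonical processes, and we include its proof for completeness.

Finally, covering numbers of convex hulls in spaces of a given type are usually bounded by Maurey's sampling method \citep{Pis81,CKP99}. The functionals $\gamma_{\alpha,r}$, and the use of a convex functional that telescopes across scales, come from \citet{Tal94b}; see also \citet{vH18}. We combine the two ideas, with relative entropy as the convex functional. Table~\ref{tab} compares the resulting bounds. We are not aware of an earlier answer to Talagrand's question.

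\begin{table}[t]
\centering
\begin{tabular}{l||l|l}
\hline\hline
Source & Space & $\gamma_\alpha(\conv S)$\\ \hline
\citet{Tal87} & Hilbert, $\alpha=2$ & $\lesssim(\log N)^{1/2}$\\
Maurey's method and the entropy integral & type $\beta$ & $\lesssim(\log N)^{1+1/\alpha}$\\
Corollary~\ref{cor:hull}(1) & $L_\beta$ & $\lesssim(\log N)^{1/\alpha}$\\
Corollary~\ref{cor:hull}(2) & type $\beta$ & $\lesssim\log N$\\
Corollary~\ref{cor:hull}(3), for a suitable $S$ & $\ell_q(\ell_\beta)$, $\beta<q<\infty$ & $\gtrsim(\log N)^{1-1/q}$\\
\hline\hline
\end{tabular}
\caption{Bounds for a set $S$ of $N$ unit vectors when $\alpha\ge2$.}\label{tab}
\end{table}

\subsection{Our contributions}

First, Section~\ref{sec:Lbeta} reverses \eqref{eq:chain} for subspaces of $L_\beta$ when $\alpha>2$. The extremal vector is obtained by freezing the heavy-tailed weights of a stable-like series, coupling the remaining light-tailed variables with the index, and then averaging over the weights.

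Second, Section~\ref{sec:general} treats arbitrary norms. Theorem~\ref{thm:all} identifies $W_\alpha$ for every $\alpha\ge1$. Theorems~\ref{thm:type} and~\ref{thm:lower} locate the phase transition and bound the loss at and below it.

Third, Section~\ref{sec:app} gives applications to convex hulls, to norms of random vectors, and to mixed Orlicz and variance assumptions. Section~\ref{sec:disc} states what remains open. The proofs are in the Supplementary Material.

\textit{Notation}. Constants $c,C$ and the symbols $\lesssim,\asymp$ depend only on the exponents in the statement at hand. We write $p'=p/(p-1)$. Independent random signs are denoted by $\eps,\eps_i$. A space has type $p\in(1,2]$ with constant $\tau\ge1$ if $\EE\|\sum\eps_ix_i\|^p\le\tau^p\sum\|x_i\|^p$ for all finite families $(x_i)$. For $a\in\RR^n$, $\|a\|_{\beta,\infty}:=\max_kk^{1/\beta}a_k^*$, where $a^*$ is the decreasing rearrangement of $(|a_j|)$. Mutual information is denoted by $I(\cdot\,;\cdot)$. Index sets are nonempty and bounded.

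\section{Majorizing measure theorem when the norm is an $L_\beta$ norm}\label{sec:Lbeta}

For $\alpha>2$ no single law can play the role of the Gaussian. Indeed, \eqref{eq:chain} gives $\EE\|X\|_2\le Cd^{1/\alpha}$ for every $X\in\mathcal X_\alpha(\ell_2^d)$. Hence some unit vector $u$ has $\EE|\ip Xu|\le Cd^{1/\alpha-1/2}$, although $\gamma_\alpha(\{0,u\})\ge c$. The extremal vector must be built from $T$.

Fix $1<\beta<2$ and put $\kappa:=(1+\beta)/2$ and $V(z):=|z|^\kappa/\kappa$. Let $Z_1,\dots,Z_n$ be independent with density $\varphi$ proportional to $e^{-V}$, and set
$$\xi_j:=V'(Z_j),\qquad b(x):=\int\sqrt{\varphi(z)\varphi(z+x)}\,dz .$$
The $\xi_j$ are symmetric, and their tail exponent $\kappa'$ is strictly larger than $\alpha$. The first lemma correlates $\xi$ with an index of prescribed law.

\begin{lemma}[Coupling with a prescribed index law]\label{lem:coupling}
Let $\mu$ be a probability measure with finite support $T$, and let $y_t\in\RR^n$ for $t\in T$. Put
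$$J(\lambda):=-\sum_{t}\mu(t)\log\sum_{s}\mu(s)\prod_{j=1}^nb\big(\lambda(y_t-y_s)_j\big).$$
There is a coupling of $\theta\sim\mu$ with $\xi$ such that $\EE\ip\xi{y_\theta}\ge c\int_0^\infty J(\lambda)\lambda^{-2}d\lambda$.
\end{lemma}

The second lemma supplies a random linear map under which both the Orlicz norm and the product of affinities are governed by the $L_\beta$ norm. Let $E$ be a finite-dimensional subspace of $L_\beta(P)$, where $P$ is a probability measure. Take independent $\omega_j\sim P$ and $U_j$ uniform on $(0,1)$, and define
\begin{equation}\label{eq:A}
(Au)_j:=(nU_j)^{-1/\beta}u(\omega_j),\qquad 1\le j\le n .
\end{equation}

\begin{lemma}[Random weights]\label{lem:weights}
There are $C,c_0>0$, depending only on $\beta\in(1,2)$, such that for all $u\in E$,
$$\EE_A\big\|\ip\xi{Au}\big\|_{\Psi_\alpha}\le C\|u\|,\qquad
\EE_A\prod_{j=1}^nb\big((Au)_j\big)\le\exp\Big(-c_0\int\min\{n,|u|^\beta\}\,dP\Big).$$
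Here the Orlicz norm is taken over $\xi$ with $A$ fixed.
\end{lemma}

Together the two lemmas give our main lower bound.

\begin{theorem}[Majorizing measure theorem in $L_\beta$]\label{thm:Lbeta}
Let $2\le\alpha<\infty$, and let $E$ be isometric to a finite-dimensional subspace of an $L_\beta$ space. Then for every $T\subset E$,
$$c_\alpha\gamma_\alpha(T)\le W_\alpha(T)\le C_\alpha\gamma_\alpha(T).$$
\end{theorem}

\begin{remark}[Why the index law is fixed]
Unconditionally, $\ip\xi{Au}$ has polynomial tails. In the proof, $\theta$ has the same law for every value of $A$. Conditioning on $\theta$ therefore averages over $A$, and only the mean of the conditional Orlicz norm matters. This mean is finite because $\beta>1$.
\end{remark}

\section{Majorizing measure theorems when the norm is arbitrary}\label{sec:general}

For a general norm we argue by duality. Let $\Psi$ be an even convex function on $\RR$ vanishing only at $0$, and let $\nu$ be a finitely supported symmetric probability measure on $\RR^d$. Denote by $K(\Psi,\nu)$ the compact convex set with support function
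$$x\mapsto\|\ip x\cdot\|_{L_\Psi(\nu)}:=\inf\Big\{c>0:\int\Psi(\ip xu/c)\,d\nu(u)\le1\Big\}.$$
The choice $\Psi_\alpha(z)=e^{|z|^\alpha}-1$ gives the Orlicz norm used above. The next lemma is a version of the domination theorem of \citet{Pie67}; for Orlicz functions see \citet{Ass72}.

\begin{lemma}[Domination]\label{lem:dom}
Let $\Psi^{(i)}$ be finitely many such functions, and let $B_i$ be unit balls of norms on $\RR^d$. Let $W$ be the supremum of $\EE\sup_{t\in T}\ip Xt$ over centered $X$ with $\EE\Psi^{(i)}(\ip Xu)\le1$ for all $i$ and all $u\in B_i$. For $t_0\in T$ there are finitely supported symmetric probability measures $\nu_i$ on $B_i$ with
$$T-t_0\subset8W\sum_iK(\Psi^{(i)},\nu_i).$$
\end{lemma}

The width $W_\alpha$ is invariant under convex hulls and subadditive under Minkowski sums. A first consequence of Lemma~\ref{lem:dom} is that these two properties account for the entire loss in \eqref{eq:chain}.

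\begin{theorem}[All norms and all exponents]\label{thm:all}
For every $\alpha\ge1$, every norm on $\RR^d$ and every $T$,
$$W_\alpha(T)\asymp\inf\Big\{\sum_{j=1}^M\gamma_\alpha(T_j):\ M\ge1,\ T_j\text{ finite},\ T\subset\conv(T_1+\dots+T_M)\Big\},$$
with constants depending only on $\alpha$.
\end{theorem}

The right-hand side uses the linear structure of $T$ as well as its distances. For $\alpha<2$ this cannot be avoided.

\begin{example}[Two nearly isometric sets]
Let $1\le\alpha<2$. For the standard basis of $\ell_2^N$, independent Weibull coordinates and \eqref{eq:SL} give $W_\alpha\gtrsim(\log N)^{1/\alpha}$. By the Johnson--Lindenstrauss lemma, this set has a copy in Euclidean dimension $C\log N$ with all distances preserved within a factor $2$. For the copy, $W_\alpha\lesssim\sup_X\EE\|X\|_2\lesssim(\log N)^{1/2}$.
\end{example}

The next theorem says when distances do suffice, and how much is lost otherwise.

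\begin{theorem}[Spaces of type $p$]\label{thm:type}
Let $E$ have dimension $d$ and type $p\in(1,2]$ with constant $\tau$. For every $T\subset E$ the following hold, with $C=C(\alpha,p)$.
\begin{enumerate}[(1)]
\item If $\alpha>p'$, then $\gamma_\alpha(T)\le C\tau W_\alpha(T)$.
\item If $\alpha=p'$, then $\gamma_{\alpha,\alpha}(T)\le C\tau W_\alpha(T)$ and $\gamma_\alpha(T)\le C\tau(\log2d)^{1/p}\,W_\alpha(T)$.
\item If $1\le\alpha<p'$, then $\gamma_\alpha(T)\le C\tau d^{1/\alpha-1/p'}W_\alpha(T)$.
\end{enumerate}
\end{theorem}

Maurey's method controls one scale at a time. The first inequality in (2) shows that the contributions of all scales are summable in $\ell_\alpha$. The following explicit examples show that the exponents in (2) and (3) cannot be improved over the class of spaces of type $p$.

\begin{theorem}[Lower bounds on the loss]\label{thm:lower}
\leavevmode
\begin{enumerate}[(1)]
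\item Let $\alpha,p\ge1$. If the unit ball of $E$ contains $e_1,\dots,e_n$ with $\|\sum a_ie_i\|\ge\frac12\|a\|_p$ for all $a$, then $\Delta_\alpha(E)\ge cn^{1/\alpha+1/p-1}$.
\item Let $\alpha\ge2$, $\beta<q<\infty$ and $L\in\mathbb N$. Let $E$ be the $\ell_q$-sum of the spaces $\ell_\beta^{2^l}$, $1\le l\le L$. If $\alpha=2$, one may instead take $E=\ell_q^d$ with $d\ge2^{L+1}$. There is a set $S$ of $4^L$ unit vectors in $E$ such that, for every $r\ge1$,
$$\gamma_{\alpha,r}(\conv S)\ge cL^{1/r-1/q},\qquad W_\alpha(\conv S)\lesssim\gamma_\alpha(S)\lesssim L^{1/\alpha}.$$
\end{enumerate}
\end{theorem}

For a Banach space $\mathbb B$, let $\Delta_\alpha(\mathbb B)$ be the supremum of $\Delta_\alpha(E)$ over its finite-dimensional subspaces. Let $p_{\mathbb B}$ be the supremum of its types, with $p_{\mathbb B}=1$ if it has none.

\begin{corollary}[Phase transition in a Banach space]\label{cor:banach}
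Let $\mathbb B$ be infinite-dimensional. Then $\Delta_\alpha(\mathbb B)<\infty$ for $\alpha>p_{\mathbb B}'$, and $\Delta_\alpha(\mathbb B)=\infty$ for $1\le\alpha<p_{\mathbb B}'$. Moreover, $\Delta_2(\mathbb B)<\infty$ forces $\mathbb B$ to have every type $p<2$ and every cotype $q>2$.
\end{corollary}

Type alone does not decide the critical case. For $\alpha\ge2$, both $L_\beta$ and $\ell_q(\ell_\beta)$ with $\beta<q<\infty$ have type $\beta$ and no better type. The loss $\Delta_\alpha$ is finite for the first space and infinite for the second.

\section{Applications}\label{sec:app}

\subsection{Convex hulls}

\begin{corollary}[Convex hulls]\label{cor:hull}
Let $2\le\alpha<\infty$.
\begin{enumerate}[(1)]
\item For finite sets $T_1,\dots,T_M\subset L_\beta$, we have $\gamma_\alpha(\conv(T_1+\dots+T_M))\le C_\alpha\sum_j\gamma_\alpha(T_j)$. The same holds in a space of type $p>\beta$ with constant $\tau$, with $C_{\alpha,p}\tau$ in place of $C_\alpha$.
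\item If $S$ consists of $N\ge2$ points in the unit ball of a space of type $\beta$ with constant $\tau$, then
$$\gamma_{\alpha,\alpha}(\conv S)\le C_\alpha\tau(\log N)^{1/\alpha},\qquad\gamma_\alpha(\conv S)\le C_\alpha\tau\log N .$$
\item Let $\beta<q<\infty$ and let $N\ge4$ be a power of $4$. There is a set $S$ of $N$ unit vectors in $\ell_q(\ell_\beta)$ with $\gamma_\alpha(\conv S)\ge c(\log N)^{1-1/q}$. If $\alpha=2$, such a set exists in $\ell_q$.
\end{enumerate}
\end{corollary}

A space is $\beta$-smooth if its modulus of smoothness is $O(t^\beta)$, and it then has type $\beta$. The spaces in (3) are $\beta$-smooth \citep{Fig76}, and $1-1/q>1/\alpha$. Thus (3) with $\alpha=2$ answers Talagrand's question in the negative. Since $q$ is arbitrary, the power $1$ of $\log N$ in (2) is the smallest one valid in all $\beta$-smooth spaces.

\subsection{Norms of random vectors}

Taking $T$ to be the dual unit ball of a second norm, the next statement gives the optimal moment bound for that norm of $X$.

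\begin{corollary}[Moments]\label{cor:moments}
Let $E$ and $\alpha$ be as in Theorem~\ref{thm:Lbeta} or Theorem~\ref{thm:type}(1). For every $T\subset E$ and $m\ge1$,
$$\sup_{X\in\mathcal X_\alpha(E)}\Big(\EE\sup_{t\in T}|\ip Xt|^m\Big)^{1/m}\asymp\gamma_\alpha(T)+m^{1/\alpha}\sup_{t\in T}\|t\|.$$
The constants depend only on $\alpha$ in the first case, and on $\alpha,p,\tau$ in the second.
\end{corollary}

\subsection{Mixing of Orlicz tails with variance}

\citet{SL26} emphasize two features of sub-Weibull sums. The variance may be much smaller than the squared Orlicz norm, and for $\alpha\ge2$ the tail exponent is a maximum of two terms. Both features amount to imposing several constraints on the marginals at once.

\begin{theorem}[Several constraints]\label{thm:mix}
Let $\Sigma$ be a positive definite matrix. For $1\le i\le k$ let $\alpha_i\ge1$, and let $E_i=(\RR^d,\|\cdot\|_{(i)})$ satisfy $\Delta_{\alpha_i}(E_i)\le\Delta$. Let $W(T)$ be the supremum of $\EE\sup_{t\in T}\ip Xt$ over $X\in\bigcap_i\mathcal X_{\alpha_i}(E_i)$ with $\operatorname{Cov}(X)\preceq\Sigma$. Put
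$$\Gamma(T):=\inf\Big\{\sqrt{\tr(\Sigma M)}+\sum_{i=1}^k\gamma_{\alpha_i}(T_i):\ M\succeq0,\ T\subset M^{1/2}B_2^d+T_1+\dots+T_k\Big\},$$
where $B_2^d$ is the Euclidean unit ball and $\gamma_{\alpha_i}$ is computed in $E_i$. Then
$$\frac{\Gamma(T)}{8(1+2k\Delta)}\le W(T)\le C\,\Gamma(T).$$
Without the covariance constraint, the same holds with $M=0$.
\end{theorem}

For example, $\Delta$ is dimension-free when a $\Psi_2$ bound in any Hilbertian norm is combined with a $\Psi_\alpha$ bound, $\alpha\ge2$, in any $L_\beta$ norm. The two norms and $\Sigma$ need not be related.

\section{Discussions}\label{sec:disc}

Generic chaining describes the worst sub-Weibull vector when the tails are light enough relative to the type of the norm. For heavier tails it must be supplemented by convex hulls and Minkowski sums. Two questions at the critical exponent remain open. For $\alpha=2<q$ we have shown that the loss in $\ell_q^d$ is unbounded, but its logarithmic exponent is only located between $1/2-1/q$ and $1/2$. We also have no intrinsic description of the spaces for which the critical loss is finite. The Schatten class $S_\beta$, $1<\beta<2$, is a natural test case.

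\begin{thebibliography}{99}\small
\bibitem[Assouad(1972)]{Ass72} P. Assouad. Applications sommantes et radonifiantes. \emph{Ann. Inst. Fourier}, 22, 1972.
\bibitem[Bednorz(2010)]{Bed10} W. Bednorz. Majorizing measures on metric spaces. \emph{C. R. Math.}, 348, 2010.
\bibitem[Bednorz and Lata{\l}a(2014)]{BL14} W. Bednorz and R. Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.}, 180, 2014.
\bibitem[Carl et al.(1999)]{CKP99} B. Carl, I. Kyrezi and A. Pajor. Metric entropy of convex hulls in Banach spaces. \emph{J. London Math. Soc.}, 60, 1999.
\bibitem[Dirksen(2015)]{Dir15} S. Dirksen. Tail bounds via generic chaining. \emph{Electron. J. Probab.}, 20, 2015.
\bibitem[Figiel(1976)]{Fig76} T. Figiel. On the moduli of convexity and smoothness. \emph{Studia Math.}, 56, 1976.
\bibitem[Haussler and Opper(1997)]{HO97} D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.}, 25, 1997.
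\bibitem[Hu et al.(2026)]{HWW26} X. Hu, H. Wang and X. Wu. Majorizing measures for canonical processes with log-concave tails. arXiv:2609.13959, 2026.
\bibitem[Kuchibhotla and Chakrabortty(2022)]{KC22} A. K. Kuchibhotla and A. Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics. \emph{Inf. Inference}, 11, 2022.
\bibitem[Lata{\l}a and Tkocz(2015)]{LT15} R. Lata{\l}a and T. Tkocz. A note on suprema of canonical processes based on random variables with regular moments. \emph{Electron. J. Probab.}, 20, 2015.
\bibitem[Ledoux and Talagrand(1991)]{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Liu(2025)]{Liu25} J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.
\bibitem[Liu and Zadik(2026)]{LZ26} J. Liu and I. Zadik. A Bayesian proof of the Bernoulli theorem. Preprint, 2026.
\bibitem[Marcus and Pisier(1984)]{MP84} M. B. Marcus and G. Pisier. Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes. \emph{Acta Math.}, 152, 1984.
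\bibitem[Maurey and Pisier(1976)]{MP76} B. Maurey and G. Pisier. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.}, 58, 1976.
\bibitem[Pathak and Zhivotovskiy(2026)]{PZ26} R. Pathak and N. Zhivotovskiy. A remark on the majorizing measures theorem for general processes. arXiv:2606.03973, 2026.
\bibitem[Pietsch(1967)]{Pie67} A. Pietsch. Absolut $p$-summierende Abbildungen in normierten R\"aumen. \emph{Studia Math.}, 28, 1967.
\bibitem[Pisier(1981)]{Pis81} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem[Shen and Lv(2026)]{SL26} Y. Shen and J. Lv. Sharp concentration inequalities: phase transition and mixing of Orlicz tails with variance. arXiv:2603.25934, 2026.
\bibitem[Talagrand(1987)]{Tal87} M. Talagrand. Regularity of Gaussian processes. \emph{Acta Math.}, 159, 1987.
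\bibitem[Talagrand(1988)]{Tal88} M. Talagrand. Necessary conditions for sample boundedness of $p$-stable processes. \emph{Ann. Probab.}, 16, 1988.
\bibitem[Talagrand(1989)]{Tal89} M. Talagrand. Isoperimetry and integrability of the sum of independent Banach-space valued random variables. \emph{Ann. Probab.}, 17, 1989.
\bibitem[Talagrand(1990)]{Tal90} M. Talagrand. Sample boundedness of stochastic processes under increment conditions. \emph{Ann. Probab.}, 18, 1990.
\bibitem[Talagrand(1994a)]{Tal94a} M. Talagrand. The supremum of some canonical processes. \emph{Amer. J. Math.}, 116, 1994.
\bibitem[Talagrand(1994b)]{Tal94b} M. Talagrand. Constructions of majorizing measures, Bernoulli processes and cotype. \emph{Geom. Funct. Anal.}, 4, 1994.
\bibitem[Talagrand(2001)]{Tal01} M. Talagrand. Majorizing measures without measures. \emph{Ann. Probab.}, 29, 2001.
\bibitem[Talagrand(2021)]{Tal21} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Second edition, Springer, 2021.
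\bibitem[van Handel(2018)]{vH18} R. van Handel. Chaining, interpolation, and convexity. \emph{J. Eur. Math. Soc.}, 20, 2018.
\bibitem[van Handel(2025)]{vH25} R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.
\bibitem[Vershynin(2018)]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Villani(2009)]{Vil09} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[Zadik(2026)]{Zad26} I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint, 2026.
\end{thebibliography}

\newpage
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\begin{center}\textbf{\Large Supplementary Material}\end{center}

The technical Lemmas~\ref{lem:finite}--\ref{lem:count} are proved in Section~\ref{sec:tech}. We use repeatedly that $W_\alpha$ and $\gamma_{\alpha,r}$ are monotone, translation invariant and positively homogeneous. We also use
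\begin{equation}\label{eq:diam}
\diam T\le3W_\alpha(T),
\end{equation}
which follows by taking $X=(\log2)\,\eps x$ for vectors $x$ of dual norm one.

\section{Proofs for Section~\ref{sec:Lbeta}}

\subsection{Proof of Lemma~\ref{lem:coupling}}

For $z,w\in\RR^n$ write $V(z)=\sum_jV(z_j)$ and
$$D_V(z,w):=V(z)-V(w)-\ip{\nabla V(w)}{z-w},\qquad g(z):=\big(\sgn(z_j)|z_j|^{\kappa/2}\big)_j .$$
Then
\begin{equation}\label{eq:breg}
D_V(z,w)\asymp\|g(z)-g(w)\|_2^2 .
\end{equation}
It suffices to check this for $n=1$. The ratio of the two sides is homogeneous of degree $0$, and it is positive and continuous off the diagonal. It extends continuously to the diagonal minus the origin, with value $V''/(2g'^2)=2(\kappa-1)/\kappa^2>0$. Compactness of the circle gives \eqref{eq:breg}.

Let $\theta\sim\mu$ be independent of $Z$. For $\lambda\ge0$ put $Y=Z+\lambda y_\theta$ and $I(\lambda)=I(\theta;Y)$.

\textit{Step 1: $I(\lambda)\ge J(\lambda)$.} This bound is due to \citet{HO97}. Let $p_t$ be the density of $Y$ given $\theta=t$, and let $q=\sum_s\mu(s)\sqrt{p_s}$. The relative entropy of the posterior with respect to the probability vector $(\mu(t)\sqrt{p_t(Y)}/q(Y))_t$ is nonnegative. Together with Jensen's inequality, this gives
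$$I(\lambda)\ge\EE\log\frac{\sqrt{p_\theta(Y)}}{q(Y)}\ge-\sum_t\mu(t)\log\int q\sqrt{p_t}=J(\lambda).$$

\textit{Step 2: the derivative of $I$.} We have $I(0)=0$ and
$$I(\lambda)=-\EE\log\sum_t\mu(t)\exp\big(V(Z)-V(Z+\lambda(y_\theta-y_t))\big).$$
The derivative of the integrand is bounded by a multiple of $1+\|Z\|_2$, locally uniformly in $\lambda$. Hence $I$ is continuously differentiable. Let $\theta'$ be a conditionally independent copy of $\theta$ given $Y$, and put $Z'=Y-\lambda y_{\theta'}$. Given $Y$, the vectors $Z$ and $Z'$ are independent and identically distributed. Differentiation gives
$$\lambda I'(\lambda)=\EE\ip{\nabla V(Z')}{Z'-Z}=\EE D_V(Z,Z')\ge0 .$$
Let $\widehat Z$ be any function of $Y$. Since the conditional mean minimizes squared error, $\EE\|g(Z)-g(Z')\|_2^2\le2\EE\|g(Z)-g(\widehat Z)\|_2^2$. Applying \eqref{eq:breg} twice, we obtain
\begin{equation}\label{eq:Iprime}
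\lambda I'(\lambda)\le C\,\EE D_V(Z,\widehat Z).
\end{equation}

\textit{Step 3: penalized maximum likelihood.} Fix $\psi:T\to\RR$. For $\lambda>0$ define
$$\Phi(\lambda):=\psi(\theta)+\max_{t\in T}\Big\{\frac{V(Z)-V(Z+\lambda(y_\theta-y_t))}\lambda-\psi(t)\Big\}.$$
Break ties by a fixed order. The maximizer $\hat t$ minimizes $V(Y-\lambda y_t)+\lambda\psi(t)$, so $\widehat Z_\lambda:=Y-\lambda y_{\hat t}$ is a function of $Y$. For fixed $(\theta,Z)$, the function $\Phi$ is a maximum of finitely many $C^1$ functions. It is locally Lipschitz, and almost everywhere its derivative is that of an active function. This gives $\Phi'(\lambda)=-\lambda^{-2}D_V(Z,\widehat Z_\lambda)$. The choice $t=\theta$ and the convexity of $V$ show that
$$0\le\Phi(\lambda)\le\psi(\theta)+\max_t\{\ip\xi{y_t-y_\theta}-\psi(t)\}.$$
Integrate $-\Phi'$ over $(0,\infty)$ and take expectations, using $\EE\ip\xi{y_\theta}=0$. By \eqref{eq:Iprime}, Tonelli's theorem and Step 1,
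$$\EE\max_t\{\ip\xi{y_t}-\psi(t)\}+\int\psi\,d\mu\ \ge\ c\int_0^\infty\frac{I'(\lambda)}\lambda d\lambda=c\int_0^\infty\frac{I(\lambda)}{\lambda^2}d\lambda\ \ge\ c\int_0^\infty\frac{J(\lambda)}{\lambda^2}d\lambda .$$
By Kantorovich duality \citep[Theorem 5.10]{Vil09}, the infimum of the left-hand side over $\psi$ equals the maximum of $\EE\ip\xi{y_\theta}$ over all couplings of $\xi$ with $\theta\sim\mu$. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}

We fix representatives of a basis of $E$, so that $A$ is linear. Since $|\xi_1|^{\kappa'}=|Z_1|^\kappa$, we have $\EE\exp(|\xi_1|^{\kappa'}/(2\kappa))<\infty$. Symmetry and a Taylor expansion for $|x|\le1$, and Young's inequality for $|x|\ge1$, give $\log\EE e^{x\xi_1}\le C\min\{x^2,|x|^\kappa\}$; compare \citet[Lemma 1]{SL26}. If $\|a\|_{\beta,\infty}\le1$ and $\lambda>0$, then
$$\log\EE e^{\lambda\ip\xi a}\le C\int_0^\infty\min\{\lambda^2x^{-2/\beta},\lambda^\kappa x^{-\kappa/\beta}\}\,dx=C'\lambda^\beta ,$$
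and the integral converges because $\kappa<\beta<2$. Chernoff's bound now yields
\begin{equation}\label{eq:weak}
\|\ip\xi a\|_{\Psi_\alpha}\le C\|a\|_{\beta,\infty},
\end{equation}
a scalar case of an inequality of \citet{Tal89}. By \eqref{eq:A}, for $x>0$,
\begin{equation}\label{eq:tail}
n\,\PP(|(Au)_1|>x)=\int\min\{n,|u|^\beta/x^\beta\}\,dP .
\end{equation}
Let $\|u\|=1$. As in \citet{MP84}, a union bound gives
$$\PP\big((Au)^*_k>xk^{-1/\beta}\big)\le\binom nk\Big(\frac k{nx^\beta}\Big)^k\le(ex^{-\beta})^k .$$
Summing over $k$ gives $\PP(\|Au\|_{\beta,\infty}>x)\le2ex^{-\beta}$ whenever $x^\beta\ge2e$. Since $\beta>1$, we get $\EE\|Au\|_{\beta,\infty}\le C$. With \eqref{eq:weak}, this proves the first claim.

The function $b$ is continuous, is less than $1$ away from $0$, and tends to $0$ at infinity. Hence $b(x)\le1-c_0\II\{|x|>1\}$ for some $c_0>0$. The second claim follows from independence of the coordinates of $Au$ and from \eqref{eq:tail} with $x=1$. \qed

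\subsection{Proof of Theorem~\ref{thm:Lbeta}}

The upper bound is \eqref{eq:chain}. For $\alpha=2$ the lower bound is the theorem of \citet{Tal87}, so let $1<\beta<2$. After a change of density, $E\subset L_\beta(P)$ for a probability measure $P$. By Lemma~\ref{lem:finite}, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_t\mu(t)\int_0^\infty H_\mu(t,\rho)^{1/\alpha}d\rho\le CW_\alpha(T)
\end{equation}
for every probability measure $\mu$ with finite support $T$.

\textit{Step 1: construction of the vector.} Let $\mathcal C$ be the set of arrays $(\EE[\xi\mid\theta=t])_{t\in T}$ obtained from couplings of $\xi$ with $\theta\sim\mu$. It is a compact convex subset of $(\RR^n)^T$. For each value of $A$, let $x^A\in\mathcal C$ maximize $\sum_t\mu(t)\ip{x_t}{At}$. Choosing the maximizer of least Euclidean norm makes $x^A$ measurable in $A$. Put
$$X_t:=\EE_A\big[A^\top x^A_t\big],\qquad X:=X_\theta,\quad\theta\sim\mu .$$
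The expectation exists because $\mathcal C$ is bounded and $A$ is integrable. The vector $X$ is centered because $\sum_t\mu(t)x_t^A=\EE\xi=0$. The Orlicz norm is convex and is contracted by conditional expectations. Lemma~\ref{lem:weights} therefore gives
$$\|\ip Xu\|_{\Psi_\alpha}\le\EE_A\|\ip{x^A_\theta}{Au}\|_{\Psi_\alpha}\le\EE_A\|\ip\xi{Au}\|_{\Psi_\alpha}\le C\|u\| .$$
Thus $X/C\in\mathcal X_\alpha(E)$.

\textit{Step 2: its supremum.} Let $J_A$ be the function in Lemma~\ref{lem:coupling} for $y_t=At$. Then
$$CW_\alpha(T)\ge\EE\ip{X_\theta}\theta=\EE_A\sum_t\mu(t)\ip{x_t^A}{At}\ge c\int_0^\infty\EE_AJ_A(\lambda)\frac{d\lambda}{\lambda^2}.$$
By Jensen's inequality and Lemma~\ref{lem:weights},
$$\EE_AJ_A(\lambda)\ge-\sum_t\mu(t)\log\sum_s\mu(s)\exp\Big(-c_0\int\min\{n,\lambda^\beta|t-s|^\beta\}\,dP\Big).$$
The constants do not depend on $n$. Letting $n\to\infty$ by monotone convergence, we obtain
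\begin{equation}\label{eq:jt}
CW_\alpha(T)\ge\sum_t\mu(t)\int_0^\infty j_t(\lambda)\frac{d\lambda}{\lambda^2},\qquad j_t(\lambda):=-\log\sum_s\mu(s)e^{-c_0\lambda^\beta\|t-s\|^\beta}\ge0 .
\end{equation}

\textit{Step 3: comparison with balls.} Fix $t$ and put $H_k=H_\mu(t,2^{-k})$ for $k\in\mathbb Z$. This sequence is nondecreasing. If $H_k\ge1$, let $\lambda_k=2^k(H_k/c_0)^{1/\beta}$. For $\lambda\ge\lambda_k$, split the sum defining $j_t$ according to whether $\|t-s\|\le2^{-k}$. This gives $e^{-j_t(\lambda)}\le2e^{-H_k}$, so $j_t(\lambda)\ge H_k/4$. The intervals $[\lambda_k,2\lambda_k)$ are disjoint, and hence
$$\int_0^\infty j_t(\lambda)\frac{d\lambda}{\lambda^2}\ge\sum_{k:H_k\ge1}\frac{H_k}{8\lambda_k}=c\sum_{k:H_k\ge1}2^{-k}H_k^{1/\alpha}\ge c\int_0^\infty H_\mu(t,\rho)^{1/\alpha}\,\II\{H_\mu(t,\rho)\ge1\}\,d\rho .$$
The range where $H_\mu(t,\rho)<1$ contributes at most $\diam T$ to the integral in \eqref{eq:goal}. Now \eqref{eq:jt} and \eqref{eq:diam} prove \eqref{eq:goal}. \qed

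\section{Proofs for Section~\ref{sec:general}}

\subsection{Proof of Lemma~\ref{lem:dom}}

Assume $t_0=0$ and put $h(x)=\sup_{t\in T}|\ip xt|$. Choose finite symmetric sets $N_i\subset B_i$ with $\conv N_i\supset\frac12B_i$. For a finitely supported law $Q$ on $\RR^d$, let
$$a(Q):=\max_i\max_{u\in N_i}\int\Psi^{(i)}(\ip xu)\,dQ(x).$$
If $a(Q)\le1$ and $X\sim Q$, then $\eps X/2$ satisfies the constraints, by convexity. Since $0\in T$, we have $\EE h(X)\le2\EE\sup_t\ip{\eps X}t\le4W$. If $a(Q)>1$, apply this to the mixture of $Q$ and $\delta_0$ that gives weight $1/a(Q)$ to $Q$. In both cases $\int h\,dQ\le4W(1+a(Q))$.

The quantity $a(Q)$ is a maximum over the simplex of probability measures on the disjoint union of the $N_i$. The minimax theorem thus gives convex weights $c_i$ and probability measures $\nu_i$ on $N_i$ with
$$h(x)\le4W\Big(1+\sum_ic_i\int\Psi^{(i)}(\ip xu)\,d\nu_i(u)\Big)\quad\text{for all }x .$$
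Each $\Psi^{(i)}$ is even, so we may symmetrize $\nu_i$. By homogeneity, $h(x)\le8W\max_i\|\ip x\cdot\|_{L_{\Psi^{(i)}}(\nu_i)}$. The right-hand side is at most the support function of $8W\sum_iK(\Psi^{(i)},\nu_i)$. \qed

\medskip
In the next two proofs $K:=K(\Psi_\alpha,\nu)$, where $\nu$ is a finitely supported symmetric probability measure on the unit ball of $E$. By Lemma~\ref{lem:dom}, $T$ lies in a translate of $8W_\alpha(T)K$ for some such $\nu$.

\subsection{Proof of Theorem~\ref{thm:all}}

If $T\subset\conv(\sum_jT_j)$, then $W_\alpha(T)\le\sum_jW_\alpha(T_j)\le C\sum_j\gamma_\alpha(T_j)$. For the converse it suffices to show that the infimum is at most $C$ for $T=K$.

Choose $n$ so that every atom of $\nu$ has mass greater than $1/n$. For $\mathbf u=(u_1,\dots,u_n)$ in the support of $\nu^{\otimes n}$, put
$$S_{\mathbf u}:=\{\pm u_k/\log^{1/\alpha}(k+1):k\le n\}.$$
Give mass $1/(8k^2)$ to each of the two points with index $k$, and give the remaining mass, which is at least $1/2$, to the origin. The chaining integral at a point with index $k$ is at most $\log^{1/\alpha}(8k^2)/\log^{1/\alpha}(k+1)+3$. Hence $\gamma_\alpha(S_{\mathbf u})\le C$.

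Let $T_{\mathbf u}=\nu^{\otimes n}(\mathbf u)S_{\mathbf u}$, so that $\sum_{\mathbf u}\gamma_\alpha(T_{\mathbf u})\le C$. The support function of $\sum_{\mathbf u}T_{\mathbf u}$ at $x$ is
$$a:=\EE\max_{k\le n}|\zeta_k|/\log^{1/\alpha}(k+1),$$
where the $\zeta_k$ are independent copies of $\zeta=\ip xu$, $u\sim\nu$. For $m\le n$, Markov's inequality gives $\PP(\max_{k\le m}|\zeta_k|>2a\log^{1/\alpha}(m+1))\le1/2$. By independence,
$$\PP\big(|\zeta|>2a\log^{1/\alpha}(m+1)\big)\le1/m .$$
For $m=n$ this probability must be zero, by the choice of $n$. The bound thus holds for all $m\ge1$, and it implies $\|\zeta\|_{\Psi_\alpha}\le Ca$. Comparing support functions gives $K\subset C\conv(\sum_{\mathbf u}T_{\mathbf u})$. \qed

\subsection{Proof of Theorem~\ref{thm:type}}

For $t\in K$ let $f_{t,i}$ be the functions given by Lemma~\ref{lem:layers}.

\medskip
\textit{Case 1: $\alpha>p'$.} We show that $\gamma_\alpha(K)\le C\tau$. For $i\ge0$ let
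$$G_i:=\Big\{\int g(u)\,u\,d\nu(u):\ 0\le g\le e^{2^{i+2}},\ \int g\,d\nu=1\Big\}\subset B(0,1).$$
Let $z\in G_i$ have density $g$, and let $\bar u$ be the average of $m$ independent samples from $g\,d\nu$. Symmetrization and the type inequality give $\EE\|\bar u-z\|\le2\tau m^{-1/p'}$. By Markov's inequality and the bound on $g$,
$$\nu^{\otimes m}\big(\|\bar u-z\|\le4\tau m^{-1/p'}\big)\ge\tfrac12e^{-m2^{i+2}}.$$
These events are disjoint for points $z$ more than $8\tau m^{-1/p'}$ apart. Hence $G_i$ contains an $8\tau m^{-1/p'}$-net $G_{i,m}$ with at most $2e^{m2^{i+2}}$ points.

For $t\in K$ put $w_i=\max\{\int f_{t,i}\,d\nu,2^{-i}\}$. Then $\sum_iw_i\le4$ and $\sum_i2^{i/\alpha}w_i\le8$. Adding a constant in $[0,1]$ to $f_{t,i}/w_i$ turns it into a probability density bounded by $e^{2^{i+2}}$. Since $\int u\,d\nu=0$, this shows that $t=\sum_iw_iz_i$ with $z_i\in G_i$.

Fix $\eta\in(p'/\alpha,1)$. For $k\ge0$ let $N_k$ consist of all sums $\sum_{i\le k}b_iz_i'$ with
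$$z_i'\in G_{i,\lceil2^{\eta(k-i)}\rceil},\qquad b_i\in2^{-k}\mathbb Z,\quad b_i\ge0,\quad\sum_ib_i\le4 .$$
Since $\eta<1$, we have $\log|N_k|\le C\sum_{i\le k}(2^{\eta(k-i)+i}+k+1)\le C2^k$. Round each $w_i$ down and approximate each $z_i$. The distance $d_k$ from $t$ to $N_k$ then satisfies
$$d_k\le8\tau\sum_{i\le k}w_i2^{-\eta(k-i)/p'}+(k+1)2^{-k}+\sum_{i>k}w_i .$$
Since $\eta/p'>1/\alpha$, summing geometric series gives $\sum_k2^{k/\alpha}d_k\le C\tau$. In particular $d_k\to0$.

Let $\mu$ be the mixture of the uniform measures on the $N_k$ with weights $2^{-k-1}$. Then $H_\mu(t,\rho)\le C2^k$ for $\rho\ge d_k$, and $H_\mu(t,\rho)=0$ for $\rho\ge6$. Using the first $k$ with $d_k\le\rho$, we find
$$H_\mu(t,\rho)^{1/\alpha}\le C\,\II\{\rho<6\}+C\sum_k2^{k/\alpha}\,\II\{\rho<d_k\}.$$
Integration in $\rho$ proves (1).

\medskip
\textit{Case 2: $\alpha=p'$, the bound on $\gamma_{\alpha,\alpha}$.} Let $\mu$ be a finitely supported probability measure on $K$, and let $\theta\sim\mu$. Put
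$$\rho_j:=2^{2-j},\qquad h_j:=\EE H_\mu(\theta,\rho_j),\qquad R:=\sum_{j\ge1}\rho_j^\alpha h_j .$$
Each $h_j$ is at most the Shannon entropy of $\theta$, so $R<\infty$. Since $\diam K\le4=\rho_0$, we have $\EE\int_0^\infty\rho^{\alpha-1}H_\mu(\theta,\rho)\,d\rho\le2^\alpha R$. By Lemma~\ref{lem:finite}, it suffices to prove $R\le C\tau^\alpha$.

\textit{Step 1: intensities.} Consider the finitely many pairs $v=(i,u)$, with $u$ in the support of $\nu$, for which $f_{t,i}(u)>0$ for some $t$ in the support of $\mu$. Put
$$x_v:=2^{i/p}u,\qquad\pi(v):=2^{-i/p}\nu(u),\qquad n_t(v):=f_{t,i}(u)\,\pi(v).$$
For nonnegative arrays let $D(n\|n')=\sum_v\big(n(v)\log\frac{n(v)}{n'(v)}-n(v)+n'(v)\big)$. This is the relative entropy between independent Poisson families with means $n$ and $n'$. Since $1-1/p=1/\alpha$, Lemma~\ref{lem:layers} gives
\begin{equation}\label{eq:intens}
t=\sum_vn_t(v)x_v,\qquad\sum_vn_t(v)\|x_v\|^p\le4,\qquad D(n_t\|\pi)\le\sum_i2^{-i/p}\Big(2^{i+1}\!\int f_{t,i}\,d\nu+1\Big)\le12 .
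\end{equation}

\textit{Step 2: a filtration.} For $j\ge1$ define a map $\sigma_j$ on the support of $\mu$ greedily. Among the unassigned points choose $s$ maximizing $\mu(B(s,\rho_j))$, send all unassigned points of $B(s,2\rho_j)$ to $s$, and repeat. The balls $B(s,\rho_j)$ around the chosen points are disjoint, so their masses sum to at most $1$. Also $\mu(B(\sigma_jt,\rho_j))\ge\mu(B(t,\rho_j))$. By Gibbs' inequality, the Shannon entropy of $\sigma_j\theta$ is at most $h_j$.

Let $\mathcal F_j$ be generated by $\sigma_1\theta,\dots,\sigma_j\theta$, and let it be trivial for $j\le0$. Put
$$n^j:=\EE[n_\theta\mid\mathcal F_j],\qquad\theta_j:=\EE[\theta\mid\mathcal F_j]=\sum_vn^j(v)x_v,\qquad e_j:=\EE D(n^j\|\pi).$$
Then $\|\theta-\theta_j\|\le4\rho_j$. By convexity and \eqref{eq:intens}, $0\le e_j\le12$. For $j\le k$, the difference $D(n^k\|\pi)-D(n^j\|\pi)-D(n^k\|n^j)$ equals $\sum_v(n^k(v)-n^j(v))\log(n^j(v)/\pi(v))$, where terms with $n^j(v)=0$ vanish. It has mean zero, so
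\begin{equation}\label{eq:pyth}
\EE D(n^k\|n^j)=e_k-e_j .
\end{equation}

\textit{Step 3: Poisson sampling.} Fix $j\ge1$ and $m>0$. Given $\theta$, let $N=(N_v)$ be independent Poisson variables with means $m\,n^{j+4}(v)$, and put $\hat\theta=m^{-1}\sum_vN_vx_v$. Let $N'$ be a conditionally independent copy of $N$. Given $N_v+N'_v$, the difference $N_v-N_v'$ is a sum of that many independent signs. Jensen's inequality, the type inequality and \eqref{eq:intens} give
$$\EE\big[\|\hat\theta-\theta_{j+4}\|^p\,\big|\,\theta\big]\le m^{-p}\tau^p\sum_v2m\,n^{j+4}(v)\|x_v\|^p\le8\tau^pm^{1-p}.$$
Choose $m=C(\tau/\rho_j)^\alpha$ so that the right-hand side equals $\frac12(\rho_j/4)^p$. Since $\|\theta-\theta_{j+4}\|\le\rho_j/4$, we get
\begin{equation}\label{eq:locate}
\PP\big(\|\hat\theta-\theta\|\le\rho_j/2\,\big|\,\theta\big)\ge1/2 .
\end{equation}

\textit{Step 4: two bounds on the information.} Let $F(t,N)=H_\mu(t,\rho_j)\,\II\{\|t-\hat\theta\|\le\rho_j/2\}$. If $t\in B(\hat\theta,\rho_j/2)$, then this ball is contained in $B(t,\rho_j)$. Hence $\int e^{F(t,N)}d\mu(t)\le2$ for every $N$. The variational formula for relative entropy and \eqref{eq:locate} give
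$$I(\theta;N)\ge\EE F(\theta,N)-\log2\ge h_j/2-\log2 .$$
For an upper bound, use the chain rule with $\mathcal F_{j-2}$. Bound the conditional information by the mean relative entropy to the Poisson law with means $m\,n^{j-2}$. By Step 2 and \eqref{eq:pyth},
$$I(\theta;N)\le\sum_{1\le i\le j-2}h_i+I(\theta;N\mid\mathcal F_{j-2})\le\sum_{1\le i\le j-2}h_i+m\,(e_{j+4}-e_{j-2}).$$
Combine the two bounds, multiply by $2\rho_j^\alpha$, and sum over $j\ge1$. The differences $e_{j+4}-e_{j-2}$ sum to at most $72$, and so
$$R\le C+\frac{2\cdot4^{-\alpha}}{1-2^{-\alpha}}R+C\tau^\alpha .$$
Since $\alpha\ge2$, the coefficient of $R$ on the right is at most $1/6$. Thus $R\le C\tau^\alpha$, which proves the first inequality in (2).

\medskip
\textit{Case 3: the bounds involving $d$.} Let $\alpha\le p'$. By Lemma~\ref{lem:finite} we may assume that $T$ is finite, with at least two points. Case 2, applied with exponent $p'$, and Lemma~\ref{lem:finite} give a measure $\mu$ on $T$ with
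$$\int_0^\infty\rho^{p'-1}H_\mu(t,\rho)\,d\rho\le a^{p'}\quad(t\in T),\qquad a:=C\tau W_{p'}(T)\ge\diam T .$$
Since $H_\mu$ is nonincreasing in $\rho$, it follows that $H_\mu(t,\rho)\le p'(a/\rho)^{p'}$.

Put $\delta=ad^{-1/p'}$, so that $H_\mu(t,\delta)\le p'd$. Let $\tilde\mu$ be the convolution of $\mu$ with the uniform measure on $B(0,2\delta)$. For $\rho\le\delta$ we have $\tilde\mu(B(t,\rho))\ge\mu(B(t,\delta))(\rho/2\delta)^d$. For $\rho\ge4\delta$ we have $\tilde\mu(B(t,\rho))\ge\mu(B(t,\rho/2))$. Therefore
$$\int_0^\infty H_{\tilde\mu}(t,\rho)^{1/\alpha}d\rho\le C\delta d^{1/\alpha}+2\int_\delta^aH_\mu(t,\rho)^{1/\alpha}d\rho .$$
If $\alpha=p'$, H\"older's inequality bounds the last integral by $a\log^{1/p}(a/\delta)\le a(\log d)^{1/p}$. This completes (2). If $\alpha<p'$, the pointwise bound on $H_\mu$ bounds it by $Cad^{1/\alpha-1/p'}$. Since $\|\cdot\|_{\Psi_\alpha}\le C\|\cdot\|_{\Psi_{p'}}$, we have $W_{p'}\le CW_\alpha$, and (3) follows. \qed

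\subsection{Proof of Theorem~\ref{thm:lower}}

(1) Let $T$ consist of the $2^n$ sums $\sum_i\pm e_i$. Then $W_\alpha(T)\le\sup_X\sum_i\EE|\ip X{e_i}|\le Cn$. Lemma~\ref{lem:count} with $\delta=1$ gives $\gamma_\alpha(T)\ge cn^{1/p+1/\alpha}$.

(2) In both cases $E$ contains an $\ell_q$-sum of $L$ blocks, where block $l$ contains unit vectors $e_{l,i}$, $0\le i<2^l$, with $\|\sum_ia_ie_{l,i}\|\ge\|a\|_\beta$. In the first case these are the coordinate vectors. In the second, they are the rows of a Hadamard matrix of order $2^l$ multiplied by $2^{-l/q}$. The lower bound then follows from Parseval's identity and $q>2$. Define
\begin{align*}
S&:=\Big\{L^{-1/q}\sum_{l=1}^L\sigma_l\,e_{l,\,j\bmod2^l}:\ 0\le j<2^L,\ \sigma\in\{\pm1\}^L\Big\},\\
Q&:=\Big\{L^{-1/q}\sum_{l=1}^L2^{-l}\sum_{i<2^l}s_{l,i}\,e_{l,i}:\ s_{l,i}\in\{\pm1\}\Big\}.
\end{align*}
The set $S$ consists of $4^L$ unit vectors. The uniform measure gives $\gamma_\alpha(S)\le CL^{1/\alpha}$, and $W_\alpha(\conv S)=W_\alpha(S)\lesssim\gamma_\alpha(S)$.

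Given signs $(s_{l,i})$, choose for each $j$ the point of $S$ with $\sigma_l=s_{l,\,j\bmod2^l}$. The average of these points over $j$ is the corresponding point of $Q$. Hence $Q\subset\conv S$.

Let $\theta$ be uniform on $Q$, and let $\mu$ be any probability measure on $E$. Apply Lemma~\ref{lem:count} to the signs in block $l$, with $n=2^l$, $p=\beta$ and $\delta=2^{1-l}L^{-1/q}$. With probability at least $c$,
$$H_\mu(\theta,\rho_l)\ge2^l/16,\qquad\text{where }\rho_l:=4^{-1/\beta}L^{-1/q}2^{-l/\alpha}.$$
On this event the interval $[\rho_{l+1},\rho_l]$ contributes at least $cL^{-r/q}$ to $\int(\rho H_\mu(\theta,\rho)^{1/\alpha})^r\,d\rho/\rho$. Summing over $l\le L$ shows that the expectation of this integral is at least $cL^{1-r/q}$. \qed

\subsection{Proofs of Corollaries~\ref{cor:diagram} and~\ref{cor:banach}}

The space $\ell_q$ has type $\min\{q,2\}$, whose conjugate exponent is $\alpha_*$. The upper bounds in Corollary~\ref{cor:diagram} follow from Theorem~\ref{thm:type}, except when $\alpha=\alpha_*$ and $q\le2$, which is Theorem~\ref{thm:Lbeta}. The bound $\Delta_\alpha\ge c$ is \eqref{eq:chain}. For $\alpha<\alpha_*$, apply Theorem~\ref{thm:lower}(1). Use the coordinate vectors and $p=q$ if $q\le2$. Use the normalized rows of a Hadamard matrix of order $n\in(d/2,d]$ and $p=2$ if $q>2$. For $\alpha=2<q$, apply Theorem~\ref{thm:lower}(2) with $r=1$ and $L\asymp\log d$.

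The first claim of Corollary~\ref{cor:banach} is Theorem~\ref{thm:type}(1). By the theorem of \citet{MP76}, $\mathbb B$ contains $2$-isomorphic copies of $\ell_{p_{\mathbb B}}^n$ for all $n$, so Theorem~\ref{thm:lower}(1) gives the second claim. In particular, $\Delta_2(\mathbb B)<\infty$ forces $p_{\mathbb B}=2$. If $\mathbb B$ fails some cotype greater than $2$, the same theorem provides $2$-isomorphic copies of all $\ell_q^d$ for some $q\in(2,\infty)$. Corollary~\ref{cor:diagram} then gives $\Delta_2(\mathbb B)=\infty$. \qed

\section{Proofs for Section~\ref{sec:app}}

\subsection{Proof of Corollary~\ref{cor:hull}}

We work in the linear span of the given sets. By \eqref{eq:chain}, $W_\alpha(\conv(\sum_jT_j))\le C\sum_j\gamma_\alpha(T_j)$. Part (1) thus follows from Theorems~\ref{thm:Lbeta} and~\ref{thm:type}(1). In part (2), $W_\alpha(\conv S)\le C(\log N)^{1/\alpha}$ and the span has dimension at most $N$, so Theorem~\ref{thm:type}(2) applies. Part (3) is Theorem~\ref{thm:lower}(2) with $r=1$. \qed

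\subsection{Proof of Corollary~\ref{cor:moments}}

Fix $t_0\in T$. By \citet[Theorem 3.2]{Dir15}, for $X\in\mathcal X_\alpha(E)$ and $x\ge1$,
$$\PP\Big(\sup_{t\in T}|\ip X{t-t_0}|>C(\gamma_\alpha(T)+x\diam T)\Big)\le e^{-x^\alpha/\alpha}.$$
Integrating and adding the $m$th moment norm of $\ip X{t_0}$ gives the upper bound. The lower bound by $\gamma_\alpha(T)$ is Theorem~\ref{thm:Lbeta} or~\ref{thm:type}(1). For the other term take $X=c\zeta y$, where $y$ is a norming functional of a point of $T$ and $\zeta$ is symmetric with $\PP(|\zeta|>x)=e^{-x^\alpha}$. \qed

\subsection{Proof of Theorem~\ref{thm:mix}}

The upper bound follows from \eqref{eq:chain} and $\EE\|M^{1/2}X\|_2\le\sqrt{\tr(\Sigma M)}$. For the lower bound, apply Lemma~\ref{lem:dom} to the $k$ Orlicz constraints and to $\Psi^{(0)}(z)=z^2$ with $B_0=\{u:u^\top\Sigma u\le1\}$. It gives $T\subset t_0+8W(T)(K_0+\dots+K_k)$. Here $K_0=M^{1/2}B_2^d$ with $M=\int uu^\top d\nu_0$, so $\tr(\Sigma M)\le1$. For $i\ge1$, convexity gives
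$$\|\ip x\cdot\|_{L_{\Psi_{\alpha_i}}(\nu_i)}\le1+\int\Psi_{\alpha_i}(\ip xu)\,d\nu_i(u).$$
Taking expectations with $x=X\in\mathcal X_{\alpha_i}(E_i)$ shows that $W_{\alpha_i}(K_i)\le2$. Hence $\gamma_{\alpha_i}(K_i)\le2\Delta$. Absorbing $t_0$ into $T_1$, we obtain $\Gamma(T)\le8W(T)(1+2k\Delta)$. If there is no covariance constraint, omit the index $0$. \qed

\section{Technical Lemmas}\label{sec:tech}

The first lemma is standard; its second part is a form of Fernique's minimax argument.

\begin{lemma}\label{lem:finite}
Let $\phi(\mu,t)=\int_0^\infty\rho^{r-1}H_\mu(t,\rho)^{r/\alpha}d\rho$. The quantity $\gamma_{\alpha,r}(T)$ is the supremum of $\gamma_{\alpha,r}(F)$ over finite $F\subset T$. If $T$ is finite and $\int\phi(\mu,t)\,d\mu(t)\le a$ for every probability measure $\mu$ on $T$, then some probability measure $\mu$ on $T$ satisfies $\phi(\mu,t)\le a$ for all $t\in T$.
\end{lemma}

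\begin{proof}
Balls are closed, so $\phi(\cdot,t)$ is weakly lower semicontinuous by Fatou's lemma. If $\phi(\mu,t)\le a$, then $H_\mu(t,\rho)^{r/\alpha}\le ra\rho^{-r}$ for all $\rho$. The set $\{\mu:\phi(\mu,t)\le a\}$ is therefore tight and closed, hence compact. The finite intersection property gives the first claim. In the second claim, every $\mu$ on $T$ belongs to this set for some $t$ in its own support. The Knaster--Kuratowski--Mazurkiewicz lemma on the simplex then shows that these sets have a common point there.
\end{proof}

\begin{lemma}\label{lem:layers}
Let $\nu$ be a finitely supported symmetric probability measure on the unit ball of $E$. Every $t\in K(\Psi_\alpha,\nu)$ can be written as a finite sum $t=\sum_{i\ge0}\int f_{t,i}(u)\,u\,d\nu(u)$ with
$$0\le f_{t,i}\le e^{2^{i+1}},\qquad\sum_i\int f_{t,i}\,d\nu\le2,\qquad\sum_i2^{i/\alpha}\int f_{t,i}\,d\nu\le4 .$$
In particular $\|t\|\le2$.
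\end{lemma}

\begin{proof}
By the Hahn--Banach theorem there is a function $f$ with $t=\int f(u)u\,d\nu$ and $\int fg\,d\nu\le\|g\|_{L_{\Psi_\alpha}(\nu)}$ for all $g$. By symmetry we may replace $f$ by its odd part. The choice $g=\sgn f$ gives $\int|f|\,d\nu\le2$. Consequently $g=\sgn(f)\log^{1/\alpha}(1+|f|/2)$ has norm at most $1$, and so $\int|f|\log^{1/\alpha}(1+|f|/2)\,d\nu\le1$.

Put $F=f+|f|\ge0$. Since $f$ is odd, $t=\int F(u)u\,d\nu$, $\int F\,d\nu\le2$ and $\int F\log^{1/\alpha}(1+F/4)\,d\nu\le1$. As $e+F\le4(1+F/4)$, we get $\int F\log^{1/\alpha}(e+F)\,d\nu\le2\log4+1\le4$. Take $f_{t,i}=F\,\II\{2^i\le\log(e+F)<2^{i+1}\}$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\theta$ be uniform on a finite set $Q\subset E$, and let $s:Q\to\{\pm1\}^n$ be such that $s(\theta)$ is uniform. Suppose that $\|t-t'\|\ge\delta\,|\{i:s_i(t)\ne s_i(t')\}|^{1/p}$ for all $t,t'\in Q$. Put $\rho=\frac\delta2(n/4)^{1/p}$. Then every probability measure $\mu$ on $E$ satisfies
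$$\PP\big(H_\mu(\theta,\rho)\ge n/16\big)\ge1-e^{-1/16}.$$
\end{lemma}

\begin{proof}
Two points of $Q$ in one ball of radius $\rho$ have sign vectors that differ in at most $n/4$ places. By Hoeffding's inequality, any such ball contains $\theta$ with probability at most $e^{-n/8}$. Fubini's theorem gives $\EE\mu(B(\theta,\rho))\le e^{-n/8}$, and Markov's inequality finishes the proof.
\end{proof}

\end{document}
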